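# The Value of Partial Participation in Non-atomic Routing Games with Polynomial Latencies: Tight Bounds and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a non-atomic routing game with one origin-destination pair and an uncertain network state. A planner signals to a fraction $\nu$ of the agents, and the others route according to the prior. We ask how far signaling can move the expected social cost from its no-information value. For polynomial latencies of degree at most $D$ with non-negative coefficients, we determine the infimum and the supremum of the ratio of the two costs, over all instances, for every $\nu\in(0,1)$. On series-parallel networks the infimum is $(1-\nu)^{D+1}$. On general networks it is strictly smaller exactly when $\nu$ is below a threshold, which is $(2-\sqrt2)/4$ for affine latencies. The supremum is approached by full information on parallel links, and is $(2+2\sqrt\nu)/(2+\sqrt\nu)$ for affine latencies. As $\nu\to0$, the largest saving and the largest loss are asymptotic to the same explicit multiple of $\sqrt\nu$. Finally, a single network can nearly realize this saving over arbitrarily many scales of small $\nu$ if the policy is tuned to $\nu$. On that network, every policy chosen without knowing $\nu$ falls short at some $\nu$, by a factor at least of the order of the square root of the number of scales.

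## I. Introduction

A route recommendation service reaches only its subscribers. The other agents nevertheless adapt to the traffic that the subscribers create, so a small service can affect everybody. A planner who expects a participation rate of one percent would like to know whether the stakes are also about one percent.

Zhu and Savla [1] formulated information design for this setting. A fraction $\nu$ of the agents receives state-dependent recommendations, which must be obedient, and the rest induce a Bayes Nash flow with respect to the prior. They gave a computational approach to the optimal policy. They also showed that, on parallel networks, the optimal cost over diagonal atomic policies is continuous and non-increasing in $\nu$. We ask the quantitative question: *by how much can a fraction $\nu$ of participants change the social cost?*

The effect of participation has been studied by simulation [2] and in closed form on two routes [3], [4]. For general networks, [5] shows that the cost advantage of an informed population is non-increasing in its size. Additive bounds on the benefit and the harm of public signals are given in [6], for parallel links and full participation; they depend on the number of links and on the latency coefficients. The price of anarchy [7], [8] bounds the harm independently of the network. It also bounds the inefficiency under heterogeneous information [9] and the gaps between classes of signaling policies [10], but it does not improve as $\nu\to0$. We are not aware of earlier tight, network-independent bounds in terms of $\nu$. The closest results in spirit concern deterministic games, where [11] perturbs the demand and [12] compares approximate with exact equilibria.

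Our key observation is that obedience limits the *total latency* of the participants to a fraction $\nu$ of the social cost. A latency budget of order $\nu$ can displace a flow of order $\sqrt\nu$, if it is spent on links where the non-participants are nearly indifferent. The displacement can be harmful already on parallel links. It is beneficial when the displaced flow was crossing the bridge of a Braess network, a mechanism related to the *windfall of malice* in [13]. Our bounds extend the variational inequality method of [8]. The networks that match our lower bound extend the Braess graphs of [14]. As in [10], they contain links that only informed agents are willing to use.

The contributions are as follows, all for one origin-destination pair and polynomial latencies with non-negative coefficients. First, we find the largest possible saving for every $\nu\in(0,1)$, and the threshold below which general networks allow more than series-parallel ones. Second, we find the largest possible loss. Third, we prove an integral inequality for the cost of any fixed policy as a function of $\nu$. It yields a network-independent modulus of continuity for the optimal cost, and it separates fixed policies from those tuned to $\nu$.

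Section II describes the model. Section III gives the tight bounds, Section IV treats the dependence on $\nu$ within one network, and Section V concludes. Proofs are in the Appendix.

**Notations**: $[n]:=\{1,\dots,n\}$, and $\mathcal P(a)$ is the set of non-negative route flows of total volume $a$. Throughout, $D\ge1$ is an integer,
$$r:=1-\nu,\qquad \beta:=\max_{v\in[0,1]}v(1-v^D)=D(D+1)^{-(D+1)/D}.$$
The price of anarchy for degree $D$ is $1/(1-\beta)$ [7].

## II. Problem Formulation and Preliminaries

We use the model of [1]. A unit demand travels from $o$ to $d$ in a finite directed multigraph. The routes $i\in[n]$ are the simple $o$–$d$ paths. A route flow $x$ induces link flows $x_e=\sum_{i\ni e}x_i$. The state $\omega$ is drawn from a common prior on a finite set, and link $e$ then has latency function $\ell_{\omega,e}$.

**Assumption 1.** Every $\ell_{\omega,e}$ is a polynomial of degree at most $D$ with non-negative coefficients.

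This assumption is in force throughout. It covers affine ($D=1$) and BPR ($D=4$) latency functions. An *instance* consists of a network, a prior and such latency functions.

### A. Private Signaling Policies

A private signaling policy $\pi$ draws $x\in\mathcal P(\nu)$ from a distribution $\pi_\omega$ and recommends route $i$ to a volume $x_i$ of agents. It is *diagonal atomic* if $x$ is a function of $\omega$. The non-participants induce a deterministic flow $y\in\mathcal P(r)$. Let $L_i:=\sum_{e\in i}\ell_{\omega,e}(x_e+y_e)$. The pair $(\pi,y)$ is *feasible* if
$$\mathbb E[x_i(L_i-L_j)]\le0,\qquad y_i\,\mathbb E[L_i-L_j]\le0,\qquad i,j\in[n].\tag{1}$$
These are the obedience and the Bayes Nash conditions. The social cost is $J:=\mathbb E\sum_i(x_i+y_i)L_i$. Its minimum over feasible pairs, which exists by compactness, is denoted $J^*(\nu)$.

Let $\lambda:=\min_i\mathbb E L_i$ be the expected latency of a non-participant. Let $P:=\mathbb E\sum_ix_iL_i$ be the total latency of the participants. Summing (1) over $i$, with $j$ a minimizing route, gives
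$$P\le\nu\lambda,\qquad J=r\lambda+P\le\lambda.\tag{2}$$

Replacing $(x,y)$ by $(x+\alpha y,(1-\alpha)y)$ with $\alpha\in[0,1]$ preserves (1) and the cost. This device from [1] shows that $J^*$ is non-increasing.

### B. The No-Information Benchmark

Let $z\in\mathcal P(1)$ be a Wardrop flow for the prior means $\bar\ell_e:=\mathbb E\,\ell_{\omega,e}$. Its cost is $J_0:=J^*(0)$, which we assume to be positive. Under $z$, every route has expected latency at least $J_0$, with equality on used routes.

## III. Tight Bounds on the Social Cost

### A. The Largest Saving

On series-parallel networks, the best case is that the participants travel for free and leave the network to the others.

**Proposition 1.** *Let $\nu\in(0,1)$. On a series-parallel network, every feasible pair satisfies $J\ge(1-\nu)^{D+1}J_0$. Equality is attained with three parallel links and two states.*

For general networks, given $h\in(0,1]$ and $u>1$, put
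$$T:=(rh)^D,\qquad g:=(1-T)(1-h),\qquad q:=\frac{g}{g+u^D-1},$$
$$\hat\lambda:=(1-q)T+qu^D=1-(1-q)(1-T)h,\qquad \hat P:=qu^{D+1}.\tag{3}$$
Call $(h,u)$ *admissible* if $\hat P\le\nu\hat\lambda$, and define
$$\underline\rho(\nu):=\min\{r\hat\lambda+\hat P:\ (h,u)\text{ admissible}\}.\tag{4}$$
The proof of the next result shows that the minimum is attained.

**Theorem 1.** *Let $\nu\in(0,1)$.*

*(i) The infimum of $J^*(\nu)/J_0$ over all instances is $\underline\rho(\nu)$. It is approached by diagonal atomic policies.*

*(ii) There is $\nu_D\in(0,1)$ such that $\underline\rho(\nu)=(1-\nu)^{D+1}$ for $\nu\ge\nu_D$, and $\underline\rho(\nu)<(1-\nu)^{D+1}$ for $\nu<\nu_D$. For affine latencies, $\nu_1=(2-\sqrt2)/4\approx0.146$.*

*(iii) $1-\underline\rho(\nu)\le\sqrt{D\beta\nu}+(D+1)\nu$, and $1-\underline\rho(\nu)\sim\sqrt{D\beta\nu}$ as $\nu\to0$.*

**Remark 1.** The variables in (3) describe the extremal network. Without information, agents incur a share $q$ of their latency on Braess bridges. The planner sends participants to the bridges that are congestible in the realized state, and loads them to $u$ times their former flow. The non-participants then abandon all bridges, and the flow on the other congestible links falls to $rh$ times its former value.

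### B. The Largest Loss

A policy that is not optimized, such as full information, can raise the cost. Let $\overline\rho(\nu)$ be the unique root $\rho>1$ of
$$\bigl(1-r\rho^{-1/D}\bigr)\bigl(1-1/\rho\bigr)=\beta\nu.\tag{5}$$

**Theorem 2.** *Let $\nu\in(0,1)$. Every feasible pair satisfies $J\le\overline\rho(\nu)J_0$. Every ratio $J/J_0$ in $(1,\overline\rho(\nu))$ occurs on some parallel network when the participants are told the state. Moreover, $\overline\rho(\nu)<1/(1-\beta)$, and $\overline\rho(\nu)-1\sim\sqrt{D\beta\nu}$ as $\nu\to0$. For $D=1$,*
$$\overline\rho(\nu)=\frac{2+2\sqrt\nu}{2+\sqrt\nu}.$$

**Example 1.** Let $\nu=0.01$. A main link with latency $f/0.945$ is parallel to eleven side links. One side link, chosen uniformly at random, has latency $\frac{22}{21}\cdot100f$, and the other ten have constant latency $\frac{22}{21}$. Without information, each side link carries $0.005$ and $J_0=1$. Informed participants fill the favorable side link. All other agents then move to the main link, and everybody's latency becomes $22/21=\overline\rho(0.01)$.

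**Remark 2.**

(i) At $\nu=0.01$, the interval $[\underline\rho,\overline\rho]$ is approximately $[0.95,1.05]$ for $D=1$ and $[0.85,1.14]$ for $D=4$. The series-parallel lower bounds are approximately $0.98$ and $0.95$.

(ii) The extremal instances use only the degrees $0$ and $D$. Their leading coefficients depend on the state, and their numbers of links and states grow as $\nu\to0$. We make no claim about typical networks.

## IV. Tuned and Open-Loop Policies

An *open-loop policy* $\sigma$ has a finite message set. It draws a vector $\xi$ of shares, summing to one, from a state-dependent distribution that does not depend on $\nu$. At participation rate $\nu$, a volume $\nu\xi_k$ receives message $k$, and all agents play a Bayes Nash equilibrium. Public policies are the case in which $\xi$ is always a unit coordinate vector. Let $J^\sigma(\nu)$ be the equilibrium cost.

Recommending to each participant the route it would choose turns such an equilibrium into a feasible pair. Hence $J^\sigma\ge J^*$, and the bounds of Section III apply to $J^\sigma$. Let $C_D:=2+4D/(1-\beta)$.

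**Theorem 3.** *For every instance and every open-loop policy $\sigma$, the function $J^\sigma$ is well defined and absolutely continuous on $[0,1]$, and*
$$\int_0^1\Bigl(\frac{\mathrm dJ^\sigma}{\mathrm d\nu}\Bigr)^2\mathrm d\nu\le C_DJ_0^2,\qquad \int_0^1\Bigl(\frac{J^\sigma(\nu)-J_0}{\nu}\Bigr)^2\mathrm d\nu\le4C_DJ_0^2.\tag{6}$$
*Furthermore, $0\le J^*(\nu)-J^*(\nu')\le J_0\sqrt{C_D(\nu'-\nu)}$ for all $0\le\nu<\nu'\le1$.*

By Theorem 1(iii), the exponent $1/2$ in the last bound cannot be improved uniformly over instances.

Since $\int_0^1\mathrm d\nu/\nu$ diverges, (6) prevents an open-loop policy from sustaining a square-root effect over many scales of $\nu$. A policy tuned to $\nu$ can sustain it, with nearly the optimal constant.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $\nu_+\in(0,1)$ with the following property. For every $\nu_-\in(0,\nu_+)$, there is a single instance in which*
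$$J_0-J^*(\nu)\ge(1-\epsilon)\sqrt{D\beta\nu}\;J_0\qquad\text{for all }\nu\in[\nu_-,\nu_+].\tag{7}$$
*In this instance, every open-loop policy $\sigma$ satisfies*
$$\min_{\nu\in[\nu_-,\nu_+]}\frac{J_0-J^\sigma(\nu)}{J_0-J^*(\nu)}\le\frac{2}{1-\epsilon}\sqrt{\frac{C_D}{D\beta\ln(\nu_+/\nu_-)}}.\tag{8}$$

## V. Conclusion and Future Work

Under Assumption 1, a small fraction $\nu$ of participants can change the social cost by a relative amount asymptotic to $\sqrt{D\beta\nu}$ in either direction, and by no more. The loss can occur on parallel links. The saving requires a network that is not series-parallel, and sustaining it over many scales requires knowledge of $\nu$.

Several questions remain. We do not know the tight bounds when the number of states is fixed, or when only free-flow times are uncertain. We have not optimized $C_D$, nor shown that the order in (8) is attained. It would also be interesting to characterize the functions that occur as $J^*$.

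## Appendix

The proofs use two lemmas, stated and proved in Appendix F. Lemma 1 supplies the bounds, and Lemma 2 supplies the networks with large savings.

### A. Proof of Proposition 1

We use a fact from [15]. If $y$ and $y'$ are flows in a series-parallel network, and the volume of $y$ is positive and at least that of $y'$, then some route has $y_e>0$ and $y_e\ge y'_e$ on all its links. This follows by induction: concatenate routes in a series composition, and in a parallel composition pass to a component that inherits the hypothesis.

Take $y'=rz$, and let $i$ be such a route. Each link of $i$ is used by $y$, so it lies on a route of least expected latency. Its expected latency therefore equals the increment of the shortest distance from $o$, and so $\mathbb EL_i=\lambda$. Hence
$$\lambda\ge\sum_{e\in i}\bar\ell_e(rz_e)\ge r^D\sum_{e\in i}\bar\ell_e(z_e)\ge r^DJ_0,$$
and $J\ge r\lambda\ge r^{D+1}J_0$.

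For equality, take two equally likely states and a link with latency $f^D$. For each state, add a parallel link with latency $0$ in that state and $2$ in the other. Then $J_0=1$. Sending the participants to the free link and the others to the first link is feasible, and costs $r^{D+1}$. ∎

### B. Proof of Theorem 1

Normalize $J_0=1$.

*Every admissible value is approached.* For $h=1$ the value is $r^{D+1}$, which Proposition 1 attains. Let $h<1$. Admissibility is equivalent to
$$g\,u^D(u-\nu)\le\nu T(u^D-1).$$
The left side decreases strictly in $h$, and the right side increases. By continuity, we may therefore assume that $h$ is rational and that $\hat P<\nu\hat\lambda$. Lemma 2, with $m=1$ and $t=rh$, gives instances with $J_0=1$ and diagonal atomic policies of cost at most $r\hat\lambda+\hat P+\epsilon$, for every $\epsilon>0$.

To prove (i), it remains to find an admissible pair whose value is a lower bound on $J$ in every instance.

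*Multipliers.* For $h\in(0,1]$ with $T=(rh)^D>1/(D+1)$, set $A=A'=1$ and
$$B=h\,\frac{(D+1)T-1}{DT},\quad Z=h\,\frac{T+D-1}{D},\quad u=\Bigl(\frac{(D+1)Z}{B}\Bigr)^{1/D},\quad c=\frac{DB}{(D+1)u}.$$
Then $0<B<1$ and
$$\frac ZB=1+\frac{(1-T)^2}{(D+1)T-1}.$$
Thus $Z\ge B$ and $u>1$, and $u$ is a decreasing function of $T$.

The function $\varphi$ of Lemma 1 satisfies
$$\varphi'(h)=(D+1)T-DBT/h-1=0,\qquad -\varphi(h)=h(1-T)+BT=Z.$$
The function $(cs-B)s^D$ is minimized over $s\geq 0$ at $s=u$, with value $-Bu^D/(D+1)=-Z$. Lemma 1 therefore gives
$$cP+(1-B)\lambda\ge1-Z.\tag{9}$$
The quantities (3) at $(h,u)$ satisfy (9) with equality, because
$$c\hat P+(1-B)\hat\lambda=1+q(cu-B)u^D-(1-q)\bigl(h(1-T)+BT\bigr)=1-Z.\tag{10}$$

*The threshold.* Let $\Gamma(h):=rc+B-1$. As $r$ ranges over $((D+1)^{-1/D},1)$, the value $\Gamma(1)$ increases continuously and strictly from $-1$ to $\beta$, since $B$ increases and $u$ decreases. Define $1-\nu_D$ to be its zero. For $D=1$, one finds $\Gamma(1)=(1-8r\nu)/(4r^2)$ with $r>1/2$, so $\nu_1=(2-\sqrt2)/4$.

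*Case 1: $r^D\le1/(D+1)$.* Apply Lemma 1 with $h=1$, $A'=r$, $A=(D+1)r^{D+1}$, $B=0$, $Z=Dr^{D+1}$ and $c=1$. It gives $J=P+r\lambda\ge r^{D+1}$.

*Case 2: $r^D>1/(D+1)$ and $\nu\ge\nu_D$.* Use (9) at $h=1$. There $c\le(1-B)/r$ and $1-Z=(1-B)r^D$. Hence $(1-B)J/r\ge(1-B)r^D$, that is, $J\ge r^{D+1}$.

*Case 3: $\nu<\nu_D$.* Let $S(h):=\nu\hat\lambda-\hat P$, evaluated at $(h,u(h))$. Both $\Gamma(1)$ and $S(1)=\nu r^D$ are positive, while $\Gamma(h)\to-1$ as $T\downarrow1/(D+1)$. So there is $h<1$ with $\min\{\Gamma(h),S(h)\}=0$. Fix this $h$. The pair $(h,u)$ is admissible, $\Gamma\ge0$, and $\Gamma S=0$.

We use the identity
$$(1-B+\nu c)(r\lambda+P)=cP+(1-B)\lambda+\Gamma\,(\nu\lambda-P).$$
By (2) and (9), its right side is at least $1-Z$ for every feasible pair. By (10), it equals $1-Z$ at $(\hat\lambda,\hat P)$. Therefore
$$J\ge r\hat\lambda+\hat P=\frac{1-Z}{1-B+\nu c}.$$
Since $h$ is the unique minimizer of $\varphi$, we have $\varphi(1)>-Z$, that is, $1-Z<(1-B)r^D$. Also $\Gamma\ge0$ gives $1-B+\nu c\ge(1-B)/r$. The displayed value is thus less than $r^{D+1}$. This proves (i) and (ii).

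*Proof of (iii).* For an admissible pair, let $\tau:=(1-q)(1-T)$. By the definitions of $q$ and $\beta$,
$$\tau(1-h)=q(u^D-1)\le\beta\hat P\le\beta\nu.$$
Also $\tau\le1-T\le D(\nu+1-h)$. Hence $\tau^2\le D\nu\tau+D\beta\nu$, so $\tau\le D\nu+\sqrt{D\beta\nu}$. Since $r\hat\lambda\ge1-\nu-\tau$, the stated inequality follows. The matching asymptotic bound follows from (i) and (7), whose proof does not use (iii). ∎

### C. Proof of Theorem 2

The left side of (5) increases strictly from $0$ to $1$ on $[1,\infty)$, so the root is unique. The first factor exceeds $\nu$, and hence $\overline\rho<1/(1-\beta)<D+1$. As $\nu\to0$, the number $\delta:=\overline\rho-1$ tends to zero and satisfies $(\nu+\delta/D)\delta\sim\beta\nu$. Thus $\delta\sim\sqrt{D\beta\nu}$. For $D=1$, (5) reads $(1-\nu/4)\rho^2-(2-\nu)\rho+1-\nu=0$. Its discriminant is $\nu$, and its larger root is the stated expression.

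*Upper bound.* Put $T=\overline\rho$ and $h=T^{1/D}/r>1$. Set $B=Z=1$, $c=\beta$, and
$$A=\frac{D+1-T}{Dh},\qquad A'=\frac{1+(D-1)T}{DTh}.$$
Then $0<A<1$ and $A'-A=(T-1)^2/(DTh)\ge0$. Substitution gives $\varphi(h)=-1$ and $\varphi'(h)=0$. Condition (b) of Lemma 1 is immediate for $s\le1$. For $s>1$ it follows from the definition of $\beta$ with $v=1/s$.

The lemma and $P\le\nu\lambda$ yield
$$(1-A'-\beta\nu)\lambda\le(1-A)J_0.$$
By (5), $\beta\nu=(1-1/h)(1-1/T)$, which gives $1-A'-\beta\nu=(1-A)/T$. Hence $J\le\lambda\le TJ_0$.

*Tightness.* Let $1<\rho<\overline\rho$ and $w:=r\rho^{-1/D}$. Then $1-w>\nu$ and $(1-w)(\rho-1)<\beta\nu\rho$. Choose $v\in(0,1)$ such that
$$(1-w)(\rho-1)<v(1-v^D)\nu\rho$$
and such that $p:=v\nu/(1-w)$ is a rational number $\kappa/K$. Then $p<1$, and $\alpha:=(\rho-1)/(p(1-v^D))$ lies in $(0,\rho)$.

Take a main link with latency $(f/w)^D$ and $K$ parallel side links. The state is a uniformly random set of $\kappa$ *active* side links. Active links have latency $\rho-\alpha+\alpha(\kappa f/\nu)^D$, and the other side links have constant latency $\rho$.

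Put flow $w$ on the main link and $(1-w)/K$ on each side link. The main link has latency $1$, and each side link has expected latency $\rho-p\alpha(1-v^D)=1$. So $J_0=1$.

Now let the participants learn the state and spread evenly over the active links, and let the others take the main link. Every link has latency $\rho$ in every state. This is an equilibrium of cost $\rho$. ∎

### D. Proof of Theorem 3

Write $\langle L,f\rangle:=\mathbb E\sum_iL_if_i$. Let $\mathcal X$ be the set of random route flows $\sum_k\xi_kx^{(k)}$ with deterministic $x^{(k)}\in\mathcal P(1)$. It contains $\mathcal P(1)$.

An equilibrium at rate $\nu$ is a flow $f=\nu\tilde x+(1-\nu)\tilde y$, with route latencies $L$, such that $\tilde x$ minimizes $\langle L,\cdot\rangle$ over $\mathcal X$ and $\tilde y$ minimizes it over $\mathcal P(1)$. One exists, by minimizing the convex potential $\mathbb E\sum_e\int_0^{f_e}\ell_{\omega,e}$. It satisfies (1) with $x=\nu\tilde x$ and $y=(1-\nu)\tilde y$, because $x_i^{(k)}\mathbb E[\xi_k(L_i-L_j)]\le0$ for each $k$.

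Denote the two minima by $\lambda-R$ and $\lambda$. Then $0\le R\le\lambda$ and $J=\lambda-\nu R$.

*A uniform bound.* Under Assumption 1, $s'\ell(s)\le s'\ell(s')+\beta s\ell(s)$ for all $s,s'\ge0$ [8]. This is clear for $s'\ge s$, and otherwise follows from $\ell(s')\ge(s'/s)^D\ell(s)$. Hence $J\le\lambda\le\langle L,z\rangle\le J_0+\beta J$, and so $J\le J_0/(1-\beta)$.

*Comparing two equilibria.* Take equilibria at rates $\nu$ and $\nu'=\nu+\delta$, with $\delta\ge0$, and mark the second by primes. Minimality gives
$$\langle L,f'-f\rangle\ge-\delta R,\qquad\langle L',f'-f\rangle\le-\delta R'.\tag{11}$$
Since latencies are non-decreasing,
$$0\le\langle L'-L,f'-f\rangle\le\delta(R-R').\tag{12}$$
In particular $R'\le R$ when $\delta>0$, which recovers the monotonicity in [5]. At $\nu=0$ we have $R\le\lambda=J_0$. So $R\le J_0$ at every rate.

For $s,s'\ge0$ and $\bar s:=\max\{s,s'\}$, Assumption 1 gives $\bar s\,|\ell(s')-\ell(s)|\le D\ell(\bar s)|s'-s|$. Therefore
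$$s^2\bigl(\ell(s')-\ell(s)\bigr)^2\le D\bigl(\ell(s')-\ell(s)\bigr)(s'-s)\bigl(s\ell(s)+s'\ell(s')\bigr).$$
Apply this on each link, and use the Cauchy–Schwarz inequality together with (12). This gives
$$\langle L'-L,f\rangle^2\le D\,\delta\,(R-R')(J+J').$$

Now $J'-J=\langle L'-L,f\rangle+\langle L',f'-f\rangle$. By (11) and (12), the last term lies in $[-\delta J_0,0]$. Consequently
$$(J'-J)^2\le2\delta^2J_0^2+\frac{4D}{1-\beta}\,\delta\,(R-R')J_0.\tag{13}$$

*Conclusion.* Taking $\delta=0$ shows that $J^\sigma$ is well defined. For any partition of $[0,1]$, dividing (13) by $\delta$ and summing gives
$$\sum_k\frac{\bigl(J^\sigma(\nu_{k+1})-J^\sigma(\nu_k)\bigr)^2}{\nu_{k+1}-\nu_k}\le C_DJ_0^2.\tag{14}$$
By F. Riesz's lemma [16], a function for which these sums are bounded is absolutely continuous, and the integral of its squared derivative obeys the same bound. This is the first inequality in (6). The second follows from Hardy's inequality [17], which states that $\int_0^1(F(\nu)/\nu)^2\,\mathrm d\nu\le4\int_0^1F'(\nu)^2\,\mathrm d\nu$ for absolutely continuous $F$ with $F(0)=0$.

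Finally, regard an optimal policy at rate $\nu'$ as an open-loop policy $\sigma$ with $\xi=x/\nu'$. Then $J^\sigma(\nu')=J^*(\nu')$ and $J^\sigma(\nu)\ge J^*(\nu)$. The last claim follows from (14) and the monotonicity of $J^*$. ∎

### E. Proof of Theorem 4

Let $\gamma:=(1-\epsilon)^{1/3}$. For small $\nu$, take $M=N=1$ and $u^D=D+1$, and define
$$\theta=1-\gamma\sqrt{\beta\nu/D},\quad q=\frac{1-\theta^D}{D},\quad t^D=1-\frac{2(1-\theta^D)}{1-q},\quad m=\frac{1-\nu-\theta}{2t-\theta}.$$
These parameters satisfy (16) with $h=1/2$, and give $\hat\lambda=\theta^D$.

As $\nu\to0$, we have $m\sim q\sim\gamma\sqrt{\beta\nu/D}$. Since $u^{D+1}=D/\beta$, it follows that $mqu^{D+1}\sim\gamma^2\nu$. We can thus choose $\nu_+<(1-\gamma)^2$ such that, for all $\nu\in(0,\nu_+]$, the hypotheses of Lemma 2 hold and
$$m\le\sqrt\nu,\qquad 1-\theta^D\ge\gamma^2\sqrt{D\beta\nu}.$$

Let $\nu^{(j)}:=\gamma^{2j}\nu_+$ for $j=0,1,\dots$, stopping at the first value that is at most $\nu_-$. Let $G_j$ be the network of Lemma 2 for $\nu^{(j)}$, with parameters $m_j,t_j,\theta_j$. Then $\sum_jm_j\le\sqrt{\nu_+}/(1-\gamma)<1$.

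Connect the $G_j$ in parallel, with independent states. Add an $o$–$d$ link with latency $(f/m_*)^D$, where $m_*:=1-\sum_jm_j$. Lemma 2(a) with $\theta=1$ shows that $J_0=1$.

At rate $\nu^{(j)}$, use the pair from Lemma 2(b) in $G_j$. In every other component use the flow from Lemma 2(a) with $\theta=\theta_j$, and put $\theta_jm_*$ on the added link. The volume of non-participants is
$$2t_jm_j+\theta_j(1-m_j)=1-\nu^{(j)},$$
as required.

Every route has expected latency at least $\theta_j^D$, with equality on the routes of the non-participants. A recommendation carries no information about the other components, and every participant has latency below $\theta_j^D$. So no participant gains by leaving $G_j$. The pair is feasible, and (2) gives $J^*(\nu^{(j)})\le\theta_j^D$.

Every $\nu\in[\nu_-,\nu_+]$ satisfies $\gamma^2\nu\le\nu^{(j)}\le\nu$ for some $j$. By monotonicity, $1-J^*(\nu)\ge\gamma^3\sqrt{D\beta\nu}$, which is (7).

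By the second inequality in (6), some $\nu\in[\nu_-,\nu_+]$ has $(1-J^\sigma(\nu))^2\le4C_D\,\nu/\ln(\nu_+/\nu_-)$. Together with (7), this gives (8). ∎

### F. Technical Results

**Lemma 1.** *Let $\nu\in(0,1)$, $0<A\le A'$, $0\le B\le Z$ and $c\ge0$. Put $\varphi(s):=(A's-B)(rs)^D-As$. Suppose that*

*(a) $\varphi'(h)=0$ and $\varphi(h)=-Z$ for some $h>0$;*

*(b) $(cs-B)s^D\ge-Z$ for all $s\ge0$.*

*Then $h$ is the unique minimizer of $\varphi$ on $[0,\infty)$, and every feasible pair satisfies*
$$cP+(A'-B)\lambda\ge(A-Z)J_0.$$

*Proof.* The function $\varphi'(s)/s^D=r^D\bigl((D+1)A'-DB/s\bigr)-A/s^D$ is strictly increasing for $s>0$. This proves the first claim, and shows that $\varphi\ge-Z$.

We next show that, for every $\ell$ as in Assumption 1 and all $a,s,b\ge0$,
$$(ca+A's-Bb)\,\ell(a+rs)\ge(As-Zb)\,\ell(b).\tag{15}$$
By linearity, it suffices to take $\ell(f)=f^k$ with $0\le k\le D$. For $k=0$, (15) follows from $A'\ge A$ and $Z\ge B$. For $k\ge1$ and $b=0$ it is trivial, so by homogeneity we may take $b=1$.

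Let $k=D$. On a segment where $f=a+rs$ is constant, both sides are affine in $(a,s)$. The endpoint $a=0$ is the inequality $\varphi\ge-Z$, and the endpoint $s=0$ is (b). This proves the case $k=D$. For $0<k<D$, the number $f^k$ lies between $1$ and $f^D$, so this case follows from the cases $k=0$ and $k=D$.

Apply (15) with $(a,s,b)=(x_e,y_e/r,z_e)$, sum over links, and take expectations:
$$cP+A'\lambda-B\sum_iz_i\,\mathbb EL_i\ \ge\ A\sum_e\frac{y_e}{r}\,\bar\ell_e(z_e)-ZJ_0.$$
The sum on the left is at least $\lambda$. The sum on the right is at least $J_0$, since $y/r$ is a unit flow and $z$ is a Wardrop flow. ∎

In the next lemma, the total demand need not be one.

**Lemma 2.** *Let $M,N\ge1$ be integers and $h=M/(M+N)$. Let $t,q\in(0,1)$ and $u>1$ satisfy*
$$q(u^D-1)=(1-q)(1-t^D)(1-h),\tag{16}$$
*and put $\hat\lambda:=(1-q)t^D+qu^D$. Let $m,\nu>0$ satisfy $\nu<mNu$ and $mqu^{D+1}<\nu\hat\lambda$. For every $\epsilon>0$, there is a network with uncertain state, satisfying Assumption 1, with the following properties.*

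*(a) For every $\theta\in(0,1]$, an uninformed demand $\theta m$ has a Wardrop flow with expected latency $\theta^D$.*

*(b) For participating volume $\nu$ and non-participating volume $mt/h$, there is a feasible pair with a diagonal atomic policy, $\lambda=\hat\lambda$ and $P\le mqu^{D+1}+\epsilon$. Every participant has latency below $\hat\lambda$ in every state.*

*Proof.* By (16), $\hat\lambda=1-(1-q)(1-t^D)h<1$. For a large integer $K$, let
$$\kappa:=\Bigl\lfloor\frac{K\nu}{mNu}\Bigr\rfloor,\qquad p:=\frac\kappa K\in(0,1),\qquad\tilde u:=\frac{\nu}{mNp}.$$
Then $\tilde u\ge u$. As $K\to\infty$, we have $\tilde u\to u$ and $\kappa\to\infty$.

*The network.* Take nodes $v_{ab}$ and $w_{ab}$ for $(a,b)\in[M]\times[N]$. Assign coordinates $(X,Y)$ by
$$o:(0,0),\quad v_{ab}:\Bigl(\frac{a+b-1}{M+N},\frac{b-1}N\Bigr),\quad w_{ab}:\Bigl(\frac{a+b-1}{M+N},\frac bN\Bigr),\quad d:(1,1).$$
Let $\Delta X$ and $\Delta Y$ denote increments along a link. The links are as follows.

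- *Roads:* $o\to v_{a1}$, $w_{ab}\to v_{a,b+1}$ for $b<N$, and $w_{aN}\to d$. They have $\Delta Y=0$ and latency $(1-q)\,\Delta X\,(Mf/m)^D$.
- *Bypasses:* $o\to w_{1b}$, $v_{ab}\to w_{a+1,b}$ for $a<M$, and $v_{Mb}\to d$. They have $\Delta X=(1-h)\Delta Y$ and constant latency $(1-q)\Delta X+q\Delta Y$.
- *Bridges:* each $v_{ab}$ is joined to $w_{ab}$ by $K$ internally disjoint paths of three links. The middle link is a bridge, and the outer links have latency zero.
- *Ramps:* each bridge has a link from $o$ to its tail and a link from its head to $d$.

The network is acyclic, and a route that uses a ramp of a bridge must use that bridge.

Independently for each $(a,b)$, the state selects $\kappa$ of the $K$ bridges uniformly at random to be *active*. An active bridge has latency $\frac{q}{Np}(MKf/m)^D$, and its ramps have latency $0$. An inactive bridge has latency $0$, and its ramps have latency $1/(1-p)$. Every ramp thus has prior expected latency $1$.

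*Proof of (a).* Put flow $\theta m/M$ on each road and $\theta m/(MK)$ on each three-link path. This is a flow of volume $\theta m$. Consider the potential $\theta^D\bigl((1-q)X+qY\bigr)$. Expected latency equals the increment of this potential on roads and three-link paths, and is at least the increment on bypasses. Routes with a ramp cost at least $1$. So used routes have expected latency $\theta^D$, and no route has less.

*Proof of (b).* Let $y$ put flow $tm/M$ on each road and each bypass. Each $v_{ab}$ has one incoming road and one outgoing bypass. Each $w_{ab}$ has one incoming bypass and one outgoing road. So $y$ is a flow, of volume $(M+N)tm/M=mt/h$.

In each state, divide the participants equally among the $MN\kappa$ routes consisting of an active bridge and its two ramps. Each active bridge then carries $\tilde um/(MK)$, and every participant has latency
$$\Lambda:=\frac{q\tilde u^D}{Np}=\frac{mq\tilde u^{D+1}}{\nu}.$$
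Take $K$ so large that $\Lambda<(1-1/\kappa)\hat\lambda$ and $P=\nu\Lambda\le mqu^{D+1}+\epsilon$.

For the non-participants, consider the potential $\psi:=(1-q)t^DX+qu^DY$. The latency of each road equals the increment of $\psi$. By (16), so does the latency of each bypass. Each three-link path has expected latency $q\tilde u^D/N$, which is at least the increment of $\psi$. Routes with a ramp cost at least $1>\hat\lambda$. Hence $y$ satisfies its condition in (1), and $\lambda=\psi(d)=\hat\lambda$.

For obedience, consider a participant sent to bridge $e$. The posterior is the prior conditioned on $e$ being active. Any other bridge is then active with probability $p$ or $(\kappa-1)/(K-1)$, and both numbers lie in $[(1-1/\kappa)p,\,p]$. There are three kinds of alternative route.

- A route through $e$ costs at least $\Lambda$.
- A route with a ramp of another bridge has expected latency at least $1>\Lambda$.
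- Any other route uses no ramp. Comparison with $\psi$ shows that its expected latency is at least $(1-1/\kappa)\hat\lambda>\Lambda$.

The policy is therefore obedient. ∎
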